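# Optimality of Rapid Grassmannian Averaging with One Interpolation Formula

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the optimality theorem behind the Rapid Grassmannian Averaging (RGrAv) algorithms of Ancelin, Saad-Falcon, Ancelin and Romberg. The theorem identifies the polynomial, vanishing at the origin, that best suppresses one band of eigenvalues relative to another. Its original proof perturbs a hypothetical minimizer in several ways and then counts zeros. We replace these steps by one triangle inequality in Lagrange's interpolation formula, with the origin as one of the nodes. The argument is self-contained and has no case distinctions. Its equality case also shows that the optimal polynomial is unique.

## 1 Introduction

Subspaces are a common way to represent data in machine learning and signal processing, and averaging them is a basic task. One convenient average, the induced arithmetic mean (Sarlette & Sepulchre, 2009), is a leading eigenspace of the mean of the projection matrices. It can therefore be approximated by applying a polynomial in that matrix to an initial guess.

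Ancelin et al. (2024) build centralized and decentralized algorithms on this observation. Their main theorem says that a modified Chebyshev polynomial is the best choice when the eigenvalues lie in two separated bands and the polynomial must vanish at zero. Most of their proof goes into showing what an unknown minimizer must look like.

We prove the same theorem by comparing the proposed polynomial directly with an arbitrary competitor. When the two have the same maximum modulus on the lower band, the proposed polynomial is at least as large at *every* point to the right of that band. This takes one displayed inequality, and the theorem follows by taking a minimum.

## 2 Related Work

The only proof of the theorem in its two-band form that we know of is in Appendix B of Ancelin et al. (2024). The theorem can also be deduced from the alternation theorem for weighted residual polynomials (Christiansen et al., 2025, Theorem 2.1), whose relevant half is proved by counting zeros. Section 5 compares both routes with ours.

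Without the constraint at zero, the extremal growth of Chebyshev polynomials outside an interval is classical (Rivlin, 1990). So is its proof by Lagrange interpolation at the Chebyshev extrema, which appears recently in Zheng & Chen (2026, Theorem 4.7) and Dvinskikh et al. (2026, Appendix C.2). Our proof adapts that argument by moving one node.

Polynomials with a zero at an endpoint also have a long history. Stretching a Chebyshev polynomial until its outermost zero reaches the endpoint goes back at least to Schur (1919); see also Rahman & Schmeisser (1977). Endpoint zeros of higher order are studied in the theory of incomplete polynomials (Lachance et al., 1979; Saff & Varga, 1981), from which we recall growth bounds like our Lemma 1. We claim no novelty for that inequality or for the interpolation device. Our contribution is the resulting proof of the RGrAv theorem, which invokes none of the results in this section.

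## 3 Background

### 3.1 Averaging Subspaces

Let $U_1,\dots,U_M\in\mathbb R^{N\times K}$ have orthonormal columns. The matrix $\bar P=\frac1M\sum_m U_mU_m^{\mathsf T}$ has its spectrum in $[0,1]$, and the desired average is the span of its $K$ leading eigenvectors. Suppose the corresponding eigenvalues lie in a *pass-band* $[\beta,1]$ and all others lie in a *stop-band* $[0,\alpha]$, where $0<\alpha<\beta<1$. Applying $f(\bar P)$ multiplies each eigencomponent by $f(\lambda)$, so $f$ should be small on the stop-band relative to the pass-band.

We write $\mathcal P_t$ for the real polynomials of degree at most $t$, and set
$$
\mathcal P_t':=\{f\in\mathcal P_t \mid f(0)=0,\ f(1)=1\},\qquad \|f\|:=\max_{\lambda\in[0,\alpha]}|f(\lambda)|.
$$

### 3.2 Chebyshev Polynomials

The recursion $T_0=1$, $T_1=x$, $T_{t+1}=2xT_t-T_{t-1}$ defines a polynomial $T_t$ of degree $t$ with positive leading coefficient. The cosine addition formula gives $T_t(\cos\theta)=\cos t\theta$. For $t\ge1$ it follows that

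- $|T_t|\le1$ on $[-1,1]$;
- $T_t\big(\cos\frac{\pi s}{t}\big)=(-1)^s$ for every integer $s$;
- the zeros of $T_t$ are $\cos\frac{\pi(s+1/2)}{t}$ for $0\le s\le t-1$, the smallest being $-\cos\frac{\pi}{2t}$.

### 3.3 Lagrange Interpolation

Given nodes $\gamma_0>\gamma_1>\dots>\gamma_t$, every $f\in\mathcal P_t$ satisfies
$$
f(\lambda)=\sum_{s=0}^{t}f(\gamma_s)\,\ell_s(\lambda),\qquad \ell_s(\lambda):=\prod_{j\ne s}\frac{\lambda-\gamma_j}{\gamma_s-\gamma_j},\tag{1}
$$
because both sides lie in $\mathcal P_t$ and agree at $t+1$ points. If $\lambda>\gamma_0$, all numerators in $\ell_s(\lambda)$ are positive, and the negative denominators are exactly those with $j<s$. Hence
$$
(-1)^s\ell_s(\lambda)>0\qquad\text{for }\lambda>\gamma_0.\tag{2}
$$

## 4 Methods

### 4.1 Motivation

By (1) and (2), a polynomial that is bounded at the nodes is largest to their right when its values at the nodes alternate between the two bounds. Formula (1) needs $t+1$ nodes, while the RGrAv polynomial alternates at only $t$ points of the stop-band. The constraint $f(0)=0$ supplies the missing node, since the origin contributes nothing to (1) for any feasible polynomial. This is enough to prove the theorem.

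**Theorem 1** (Ancelin et al., 2024, Theorem 1). *Let $t\ge1$ and $0<\alpha<\beta<1$. The ratio*
$$
R(f):=\frac{\max_{\lambda\in[0,\alpha]}|f(\lambda)|}{\min_{\lambda\in[\beta,1]}|f(\lambda)|}
$$
*attains its minimum over $\mathcal P_t'$ at*
$$
f_t^\star(\lambda)=\prod_{s=0}^{t-1}\frac{\lambda-r_{s,t}}{1-r_{s,t}},\qquad r_{s,t}:=\alpha\,\frac{\cos\frac{\pi(s+1/2)}{t}+\cos\frac{\pi}{2t}}{1+\cos\frac{\pi}{2t}}.
$$

Here $R(f)=+\infty$ if the denominator vanishes. Since $f_t^\star$ has degree $t$, the statement also covers the problem in which competitors must have degree exactly $t$. The proof is in Appendix A.1.

### 4.2 Uniqueness

The equality case of the same argument, treated in Appendix A.2, gives slightly more.

**Corollary 1.** *The polynomial $f_t^\star$ is the only minimizer. With $c=\cos\frac{\pi}{2t}$, the optimal value is*
$$
R(f_t^\star)=\frac{1}{T_t\big((1+c)\beta/\alpha-c\big)}.
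$$

In particular, every minimizer equioscillates at $t$ points of $[0,\alpha]$ and has no root in $[\alpha,1]$. These are the two structural lemmas of the original proof, now obtained as consequences.

## 5 Comparison

All three routes below use the Chebyshev facts of Section 3.2 to describe $f_t^\star$. They differ in what they need afterward.

**Perturbation** (Ancelin et al., 2024): A first lemma moves roots to exclude them from $[\alpha,1]$, with three cases. A second builds a correcting polynomial to force equioscillation, with an induction and two further cases. The problem is then reduced to the point $\beta$ and rescaled, and a third lemma counts zeros. The argument also needs a minimizer to exist, which it leaves implicit.

**Zero counting** (Christiansen et al., 2025): One shows that $f_t^\star$ takes its pass-band minimum at $\beta$, and rescales a supposedly better competitor to agree with it there. The intermediate value theorem then gives their difference too many zeros. This is the sufficiency half of the alternation theorem, with weight $\lambda$ and degree $t-1$. The original proof can also be trimmed to this form, because its third lemma never uses the equioscillation of the competitor.

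**Interpolation** (this paper): One applies the triangle inequality to (1) and takes a minimum. Most of the saving is over the perturbation proof, since zero counting is already short. Compared with zero counting, we do not need to locate the pass-band minimum, rescale, argue by contradiction or use the intermediate value theorem. Uniqueness also comes from the same inequality, whereas the strict sign changes in the zero count exclude only strictly better competitors.

## A Auxiliary Theorems

**Lemma 1.** *We have $f_t^\star\in\mathcal P_t'$, and for all $f\in\mathcal P_t'$ and $\lambda>\alpha$,*
$$
\frac{|f(\lambda)|}{\|f\|}\le\frac{f_t^\star(\lambda)}{\|f_t^\star\|}.
$$

*Proof.* Put $c=\cos\frac{\pi}{2t}$. The increasing affine map $\varphi(x)=\alpha\frac{x+c}{1+c}$ sends $[-c,1]$ onto $[0,\alpha]$ and sends the zeros of $T_t$ to the $r_{s,t}$. Thus all $r_{s,t}$ lie in $[0,\alpha)$ and $r_{t-1,t}=\varphi(-c)=0$, so $f_t^\star\in\mathcal P_t'$.

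The degree-$t$ polynomials $f_t^\star\circ\varphi$ and $T_t$ have the same $t$ zeros and positive leading coefficients, so one is a positive multiple of the other. Since $\max_{[-c,1]}|T_t|=T_t(1)=1$, we get
$$
f_t^\star\circ\varphi=\|f_t^\star\|\,T_t.\tag{3}
$$

Choose the nodes $\gamma_s=\varphi\big(\cos\frac{\pi s}{t}\big)$ for $0\le s\le t-1$, and $\gamma_t=0$. Because $\cos\frac{\pi(t-1)}{t}>-c$, they satisfy $\alpha=\gamma_0>\dots>\gamma_t=0$. By (3), $f_t^\star(\gamma_s)=(-1)^s\|f_t^\star\|$ for $s<t$, while both $f$ and $f_t^\star$ vanish at $\gamma_t$. Applying (1) to $f$, then (2), then (1) to $f_t^\star$ gives
$$
|f(\lambda)|=\Big|\sum_{s=0}^{t-1}f(\gamma_s)\,\ell_s(\lambda)\Big|\;\le\;\|f\|\sum_{s=0}^{t-1}(-1)^s\ell_s(\lambda)=\|f\|\,\frac{f_t^\star(\lambda)}{\|f_t^\star\|}.\tag{4}
$$
Divide by $\|f\|$, which is positive because $f$ is a nonzero polynomial. $\square$

### A.1 Proof of Theorem 1

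Let $f\in\mathcal P_t'$. Taking the minimum over $\lambda\in[\beta,1]$ on both sides of Lemma 1 gives $1/R(f)\le 1/R(f_t^\star)$. Hence $R(f_t^\star)\le R(f)$. $\square$

### A.2 Proof of Corollary 1

Each factor of $f_t^\star$ is positive and increasing on $[\beta,1]$. So, by (3),
$$
\frac1{R(f_t^\star)}=\frac{f_t^\star(\beta)}{\|f_t^\star\|}=T_t\big(\varphi^{-1}(\beta)\big),
$$
which gives the stated value.

If $f$ is any minimizer, then $|f(\beta)|/\|f\|\ge1/R(f)=f_t^\star(\beta)/\|f_t^\star\|$, so (4) is an equality at $\lambda=\beta$. The weights $(-1)^s\ell_s(\beta)$ are strictly positive, so the numbers $(-1)^sf(\gamma_s)$ for $s<t$ must all equal $\|f\|$ or all equal $-\|f\|$. Together with $f(0)=0$, this shows that $f$ agrees with a constant multiple of $f_t^\star$ at all $t+1$ nodes, and hence everywhere. The constant is $1$ because $f(1)=f_t^\star(1)=1$. $\square$
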